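# A necessary and sufficient scrambling condition for undiscounted value-iteration over a transition pattern, and the number of steps needed for contraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federgruen, Schweitzer and Tijms proved that the value-iteration operator of a finite undiscounted Markov decision problem is a $J$-step contraction under a scrambling condition (S) on pairs of policy sequences. It is enough to impose the weaker condition (S\*) that every single product of $J$ transition matrices be scrambling. We prove converses to this statement.

Fix the sets of successors that the actions may have, and leave the rewards, the probabilities and the number of actions free. If the states can be given two colours so that each successor set contains both, then (S\*) is necessary and sufficient for all such problems to be $J$-step contracting, for each $J$. The same holds without any colouring if the prescribed sets have at least three elements and may be enlarged. For arbitrary sets, we obtain an equivalence with contraction in some number of steps, provided that the sets may be enlarged and four states added.

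We then determine, up to polynomial factors, how many steps contraction can require with $N$ states. Under (S), $2^N+N$ steps suffice, and more than $\binom{N}{(N-1)/2}$ may be needed for odd $N\ge 7$. Under (S\*), a bound of Paz gives fewer than $3^N/2$ steps. We show that $3^N/N^2$ may be needed for large $N$, even with zero rewards and fewer than $8N$ actions per state.

KEY WORDS & PHRASES: *value-iteration, span contraction, scrambling products, transition patterns, number of steps needed for contraction.*

## 1. INTRODUCTION AND SUMMARY

We study Markov decision problems with states $\Omega=\{1,\dots,N\}$, $N\ge2$, and finite action sets $K(i)$. Action $k$ in state $i$ earns $q_i^k$, and its transition probabilities form the row vector $P_i^k$. The value-iteration operator is

$$(Qx)_i=\max_{k\in K(i)}\{q_i^k+P_i^kx\},\qquad i\in\Omega. \tag{1.1}$$

It is nonexpansive for the seminorm $\|x\|=\max_i x_i-\min_i x_i$. The problem is *$J$-step contracting* if, for some $\rho>0$,

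$$\|Q^Jx-Q^Jy\|\le(1-\rho)\|x-y\|\qquad\text{for all }x,y. \tag{1.2}$$

It is *contracting* if this holds for some $J$, and $J(Q)$ then denotes the least such $J$.

Let $P(f)$ be the transition matrix of a pure policy $f$. FEDERGRUEN, SCHWEITZER & TIJMS [5, th. 5] derived (1.2) from the following condition.

**(S$_J$):** For all pure policies $f_1,\dots,f_J,h_1,\dots,h_J$ and all $i\ne l$, row $i$ of $P(f_J)\cdots P(f_1)$ and row $l$ of $P(h_J)\cdots P(h_1)$ are both positive in some column.

A textbook treatment is in PUTERMAN [10, §8.5], and ZUREK & CHEN [14] discuss the present use of (1.2). The necessary conditions in [5, th. 2] concern the subchains and periods of stationary policies. The following example shows that they are not sufficient.

EXAMPLE 1. Take zero rewards and the following transition probabilities.

| $i$ | $P_i^1$ | $P_i^2$ |
|---|---|---|
| 1 | (1/2, 0, 1/2, 0) | (1/4, 3/4, 0, 0) |
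| 2 | (3/4, 0, 1/4, 0) | (0, 0, 1/2, 1/2) |
| 3 | (0, 1/4, 0, 3/4) | (1/2, 1/2, 0, 0) |
| 4 | (0, 1/2, 0, 1/2) | (0, 0, 3/4, 1/4) |

A set that is closed under some policy has at least three states, and states 1 and 4 always have self-transitions. So every policy is unichained and aperiodic, and any two subchains intersect.

Let $h=(1,0,0,1)$. Then $Qh=\frac34\mathbf 1-\frac14h$ and $Q(-h)=-\frac12\mathbf 1+\frac14h$, with action 1 and action 2, respectively, as the only maximizer in every state. Add $\delta(1,0,1,0)$ to $h$. For any prescribed number of steps, if $\delta>0$ is small enough, the perturbation alternates between $\delta(1,1,0,0)$ and $\delta(1,0,1,0)$. The problem is therefore not contracting.

A stochastic matrix is *scrambling* if no two of its rows have disjoint supports. We work with the following weakening of (S$_J$).

**(S$^*_J$):** For all pure policies $f_1,\dots,f_J$, the matrix $P(f_J)\cdots P(f_1)$ is scrambling.

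We write (S) or (S\*) when the corresponding condition holds for some $J$.

Condition (S\*) is classical for products of stochastic matrices; see WOLFOWITZ [13], PAZ [9], ANTHONISSE & TIJMS [1] and HARTFIEL [7]. Its sufficiency for (1.2) is an instance of the known principle that contraction ratios can be read from derivatives (NUSSBAUM [8], GAUBERT & QU [6]). It is not necessary for mere convergence of the iterates (DE COOMAN, HERMANS & QUAEGHEBEUR [3]). There is also a sequel to [5] by SCHWEITZER [11], whose text was not available to us.

Our first contribution is the converse. The difficulty is that value-iteration chooses its own policies from stationary data, so a non-scrambling product need not ever be generated. In section 3 we construct data that force value-iteration through a prescribed sequence. Theorem 2 concludes that (S$^*_J$) is exactly the condition under which a pattern of positive probabilities guarantees $J$-step contraction, under a colouring or size hypothesis on the pattern. It also treats contraction with $J$ depending on the problem. These equivalences concern all problems over a pattern, with any finite number of actions. They do not assert that an individual contracting problem satisfies (S\*).

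Our second contribution, in section 4, concerns $J(Q)$. In [5] it is shown that $J(Q)\le N$ for unichained problems with positive diagonals, but no bound is given under (S) in general. For arbitrary finite sets of stochastic matrices, Paz [9] gave a bound of order $3^N$. CHEVALIER, HENDRICKX & JUNGERS [2] found the exact worst case, of order $3^N/\sqrt N$, for the related problem of the shortest non-converging periodic product. Such lower bounds do not transfer to $Q$, because the matrices $P(f)$ are closed under exchange of rows and their order is dictated by (1.1). We prove that the worst case of $J(Q)$ grows like $2^N$ under (S) and like $3^N$ under (S\*), up to polynomial factors (theorems 3–5).

## 2. NOTATIONS AND PRELIMINARIES

A *pattern* $H=(H_i)_{i\in\Omega}$ assigns to each state a nonempty family $H_i$ of nonempty subsets of $\Omega$. The sets in $\bigcup_iH_i$ are its *members*. We use three relations between problems and patterns.

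- A problem *has pattern* $H$ if $H_i=\{\operatorname{supp}P_i^k\mid k\in K(i)\}$ for all $i$. Several actions may have the same support.
- A problem *dominates* $H$ if every $\operatorname{supp}P_i^k$ contains a set from $H_i$.
- An *extension* of $H$ is a problem on a finite state space containing $\Omega$, in which every support at a state $i\in\Omega$ contains a set from $H_i$, and every support at an added state contains some member of $H$.

We call $H$ *$r$-colourable* if $\Omega$ can be partitioned into $r$ classes so that every member meets every class. For example, if each member contains $r$ consecutive integers, the residue classes modulo $r$ will do.

Define

$$\varphi(X)=\{i\mid S\subseteq X\text{ for some }S\in H_i\},\qquad X\subseteq\Omega. \tag{2.1}$$

This is the usual predecessor operator (cf. DOYEN, MASSART & SHIRMOHAMMADI [4]). It is monotone, and $\varphi(\emptyset)=\emptyset$. A *separation of length $J$* is a sequence $(A_t,B_t)$, $t=0,\dots,J$, of pairs of disjoint nonempty sets such that

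$$A_t\subseteq\varphi(A_{t-1}),\qquad B_t\subseteq\varphi(B_{t-1}),\qquad t=1,\dots,J. \tag{2.2}$$

LEMMA 1. *Consider a problem with pattern $H$.*

(a) *(S$^*_J$) holds if and only if there is no separation of length $J$.*

(b) *(S$_J$) holds if and only if, for all disjoint $X,Y$, either one of the sets $\varphi^J(X),\varphi^J(Y)$ is empty or both are the same singleton.*

PROOF. Given $f_1,\dots,f_J$ and $i$, let $A_t$ be the support of row $i$ of $P(f_J)\cdots P(f_{t+1})$, with $A_J=\{i\}$. Then $f_t$ leads from $A_t$ into $A_{t-1}$, so $A_t\subseteq\varphi(A_{t-1})$. Conversely, given sets with these inclusions, we can choose $f_t$ on $A_t$ to lead into $A_{t-1}$. The rows of the product indexed by $A_J$ are then supported in $A_0$. Hence $i\in\varphi^J(X)$ if and only if row $i$ of some product of length $J$ is supported in $X$. This gives (b).

For (a), suppose that two rows of one product have disjoint supports, and form the sets $A_t$ and $B_t$ for these rows. If $A_t$ met $B_t$, then $A_0$ would meet $B_0$. So we have a separation. Conversely, in a separation the choices of $f_t$ on $A_t$ and on $B_t$ are compatible, since the sets are disjoint. They yield a non-scrambling product. □

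Both conditions are thus properties of the pattern. They pass from $H$ to every problem dominating $H$, because such a problem has a smaller operator $\varphi$.

For a stochastic matrix $M$, put $\tau(M)=1-\min_{i\ne l}\sum_j\min(M_{ij},M_{lj})$. Then $\tau(M)<1$ exactly when $M$ is scrambling, and $\|Mx\|\le\tau(M)\|x\|$ for all $x$ (SENETA [12]).

Fix an ordering of each $K(i)$. For a vector $x$, let $f_t$ select the first maximizer in (1.1) at $Q^{t-1}x$, and put $M_J(x)=P(f_J)\cdots P(f_1)$.

LEMMA 2.

(a) $\|Q^Jx-Q^Jy\|\le\max_z\tau(M_J(z))\,\|x-y\|$ *for all $x,y$.*

(b) *If the maximizers at $x,Qx,\dots,Q^{J-1}x$ are unique in every state and $M_J(x)$ is not scrambling, then the problem is not $J$-step contracting.*

PROOF. (a) At each $z$, the continuous map $Q^J$ agrees with one of finitely many affine maps, namely the one determined by the policies generated from $z$. Its linear part is $M_J(z)$.

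Restrict these affine maps to the segment $[x,y]$. Two different restrictions agree in at most one point. These finitely many points cut the segment into intervals, and by continuity $Q^J$ follows a single restriction on each interval. Apply $\|Mu\|\le\tau(M)\|u\|$ on each interval and add.

(b) Let $u$ be the indicator vector of the support of one of two disjointly supported rows. Then $\|M_J(x)u\|=\|u\|=1$. For small $\delta>0$, the vector $x+\delta u$ generates the same $J$ policies as $x$. Hence $Q^J(x+\delta u)-Q^Jx=\delta M_J(x)u$, which excludes (1.2). □

## 3. THE CONDITION UNDER WHICH A PATTERN GUARANTEES CONTRACTION

Sufficiency is immediate from lemma 2(a).

THEOREM 1. *Under (S$^*_J$), inequality (1.2) holds with*

$$\rho=1-\max_{f_1,\dots,f_J}\tau\big(P(f_J)\cdots P(f_1)\big)>0.$$

The factor obtained in [5] is the corresponding minimal overlap over pairs of sequences, so it is at most this $\rho$. We now state the main result.

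THEOREM 2. *Let $H$ be a pattern and let $J\ge1$.*

(a) *Suppose that every member of $H$ has at least three elements. Then all problems dominating $H$ are $J$-step contracting if and only if $H$ satisfies (S$^*_J$).*

(b) *Suppose that $H$ is 2-colourable. Then all problems with pattern $H$ are $J$-step contracting if and only if $H$ satisfies (S$^*_J$).*

(c) *Suppose that $H$ is 3-colourable. Then all problems with pattern $H$ are contracting if and only if $H$ satisfies (S\*).*

(d) *For arbitrary $H$, all extensions of $H$ are contracting if and only if $H$ satisfies (S\*). If (S\*) fails, there is a non-contracting extension with four added states and zero rewards.*

The proof uses two ways of steering value-iteration. The first uses the rewards and works over a finite horizon.

LEMMA 3. *Let subsets $S_i^t$ and $Z_t$ of $\Omega$ be given for $i\in\Omega$ and $1\le t\le J$. Suppose that*

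$$S_i^t\cap Z_t\ne\emptyset,\qquad S_i^s\not\subseteq Z_t\quad\text{for all }s>t. \tag{3.1}$$

*Then there are a problem with $K(i)=\{1,\dots,J\}$ and $\operatorname{supp}P_i^t=S_i^t$, and a vector $x^0$, such that action $t$ is the unique maximizer in every state at $Q^{t-1}x^0$, for $t=1,\dots,J$.*

PROOF. It suffices to construct actions and vectors $x^0,\dots,x^J$ such that, for all $i$ and $t$,

$$q_i^t+P_i^tx^{t-1}=x_i^t,\qquad q_i^s+P_i^sx^{t-1}<x_i^t\quad(s\ne t). \tag{3.2}$$

We work backwards from $x^J=0$. Suppose that $x^t,\dots,x^J$ and the actions $t+1,\dots,J$ have been chosen. Let $R$ bound the absolute values of all components of these vectors.

Let $x^{t-1}$ equal $3R+1$ on $Z_t$ and $-\mu$ elsewhere. By (3.1), each action $s>t$ puts positive mass outside $Z_t$. We can therefore fix $\mu$ so large that $q_i^s+P_i^sx^{t-1}<x_i^t$ for all $i$ and all $s>t$.

Next choose $P_i^t$ with support $S_i^t$, so concentrated on $S_i^t\cap Z_t$ that $P_i^tx^{t-1}>3R$. Define $q_i^t$ by the equality in (3.2). Then $q_i^t<-2R$. Consequently, for $s>t$,

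$$q_i^t+P_i^tx^{s-1}<-R\le x_i^s .$$

This establishes both inequalities in (3.2) that involve $t$ and a larger index, and completes the induction step. □

The second way uses zero rewards and can be continued indefinitely. Let $W_0,W_1,W_2$ be disjoint nonempty sets of states with union $W$. Call a vector $\xi$ *normal with parameter $y$* if it equals $0$ on $W_0$, $1$ on $W_1$ and $y$ on $W_2$.

LEMMA 4. *Let each state have finitely many actions. Suppose that each action is assigned a set $S$ meeting $W_0$, $W_1$ and $W_2$, and a "score"*

$$\sigma(\xi)=c+c'y+\sum_{j\in S\setminus W}\theta_j\xi_j,\qquad c,c'\in\mathbb R,\quad\theta_j>0. \tag{3.3}$$

*Then there is a zero-reward problem with the sets $S$ as supports which has the following properties, for every normal $\xi$ and every $x=\lambda\xi+\mu\mathbf 1$ with $\lambda>0$.*

(a) *The maximizers at $x$ are the actions of highest score.*

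(b) *If the highest score in each state $i$ is $\kappa+\xi'_i$, with $\kappa$ independent of $i$, then $Qx=\lambda'\xi'+\mu'\mathbf 1$ for some $\lambda'>0$ and $\mu'$.*

PROOF. Give mass $\varepsilon\theta_j$ to each $j\in S\setminus W$. Spread mass $\frac13+\varepsilon c$ evenly over $S\cap W_1$, mass $\frac13+\varepsilon c'$ over $S\cap W_2$, and the remainder over $S\cap W_0$. One small $\varepsilon>0$ makes all these masses positive for all actions. The resulting probability vector $p$ satisfies $p\xi=(1+y)/3+\varepsilon\sigma(\xi)$. Both assertions follow, with $\lambda'=\varepsilon\lambda$. □

PROOF OF THEOREM 2. In (a), (b) and (c), sufficiency follows from theorem 1.

*Necessity in* (a). Let $(A_t,B_t)$ be a separation of length $J$. Put

$$S_i^t=A_{t-1}\ \ (i\in A_t),\qquad S_i^t=B_{t-1}\ \ (i\in B_t),\qquad S_i^t=\Omega\ \ \text{otherwise}.$$

(Matrices of this block form also occur in [2, th. 5].) By (2.2), $S_i^t$ contains a set from $H_i$, so it has at least three elements. Let $Z_t$ consist of one element of $A_{t-1}$ and one of $B_{t-1}$. Then (3.1) holds.

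Lemma 3 gives a problem dominating $H$. The rows of $M_J(x^0)$ indexed by $A_J$ are supported in $A_0$, and those indexed by $B_J$ in $B_0$. By lemma 2(b), the problem is not $J$-step contracting.

*Necessity in* (b). Given a separation, choose $S_i^t\in H_i$ inside $A_{t-1}$ if $i\in A_t$, inside $B_{t-1}$ if $i\in B_t$, and arbitrarily otherwise. Let every $Z_t$ be the first colour class. It meets every member and contains none, so lemma 3 applies.

For each unused set in $H_i$, add an action with that support and a reward so low that it is not a maximizer at $x^0,\dots,x^{J-1}$. The problem now has pattern $H$, and lemma 2(b) applies as before.

*Necessity in* (c). If (S\*) fails, there are separations of every length. In a sufficiently long one, some pair occurs twice. Hence there are pairs $(A_t,B_t)$, $t=0,\dots,p-1$, that satisfy (2.2) with indices read modulo $p$.

Let $W_0,W_1,W_2$ be the colour classes. For $0\le t<p$, let $\xi^t$ be the normal vector with parameter $t$, and put $\xi^p=\xi^0$. Give state $i$ the actions $s=0,\dots,p-1$. The support of action $s$ is a set from $H_i$, chosen inside $A_s$ if $i\in A_{s+1}$ and inside $B_s$ if $i\in B_{s+1}$. Its score is

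$$(p+1)(2sy-s^2)+\xi_i^{s+1}. \tag{3.4}$$

At $y=t$, this equals $(p+1)\big(t^2-(t-s)^2\big)+\xi_i^{s+1}$. Since $0\le\xi_i^{s+1}\le p$, action $t$ is the unique maximizer.

By lemma 4, value-iteration from $\xi^0$ runs through $\xi^0,\xi^1,\dots$ cyclically, up to positive factors and additive constants. Its policies follow the separation, so no $M_J(\xi^0)$ is scrambling. By lemma 2(b), the problem is not contracting. All iterates lie in $[0,1]^N$, so the unused sets of $H_i$ can be added as actions with reward $-2$ without affecting the argument.

*Proof of* (d). Suppose that $H$ satisfies (S$^*_J$) and that an extension has a separation of length $J+1$. For $t\le J$, both $A_t$ and $B_t$ contain the support of an action, and hence a member of $H$. The pairs $(A_t\cap\Omega,B_t\cap\Omega)$, $t\le J$, then form a separation for $H$, which is impossible. So every extension is $(J+1)$-step contracting.

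If (S\*) fails, take the periodic separation used in (c). Add states $a_1,a_2,b_1,b_2$, and put

$$W_0=\Omega,\qquad W_1=\{a_1,b_1\},\qquad W_2=\{a_2,b_2\},$$

$$A_s'=A_s\cup\{a_1,a_2\},\qquad B_s'=B_s\cup\{b_1,b_2\}.$$

Let action $s$ have support $A'_s$ at the states of $A'_{s+1}$, support $B'_s$ at the states of $B'_{s+1}$, and full support elsewhere. With the scores (3.4), lemma 4 gives a zero-reward extension of $H$. The argument of (c) shows that it is not contracting. □

REMARK 1. By part (b), any condition on the pattern that guarantees $J$-step contraction must imply (S$^*_J$) whenever the pattern is 2-colourable. For such patterns, no further weakening of [5, th. 5] in terms of the pattern alone is possible.

The colouring hypothesis in (b) cannot simply be omitted.

EXAMPLE 2. Take ten states with the following pattern.

| state | $z,z'$ | $u$ | $u'$ | $v,v'$ | $g$ | $g'$ | $h$ | $h'$ |
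|---|---|---|---|---|---|---|---|---|
| supports | $\Omega$ | $\{u,z\}$ | $\{u',z'\}$ | $\{u\}$, $\{u'\}$ | $\{u,v\}$ | $\{u',v'\}$ | $\{g,v'\}$ | $\{g',v\}$ |

In a separation, $z,z'$ can occur only at $t=0$. Hence $u,u'$ can occur only for $t\le1$, and $v,v',g,g'$ only for $t\le2$. Up to interchanging $A$ and $B$, every separation of length 3 therefore contains, term by term,

$$(\{u,z\},\{u',z'\}),\quad(\{u,v\},\{u',v'\}),\quad(\{g,v'\},\{g',v\}),\quad(\{h\},\{h'\}).$$

This is itself a separation, so (S$^*_3$) fails.

Suppose that some $M_3(x)$ were not scrambling. Between steps 1 and 2, state $v$ would have to switch from $\{u\}$ to $\{u'\}$, and state $v'$ from $\{u'\}$ to $\{u\}$. The actions selected in these states depend only on the difference $x_{u'}-x_u$. The first switch requires this difference to increase, and the second requires it to decrease. By lemma 2(a), every problem with this pattern is 3-step contracting.

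## 4. ON THE NUMBER OF STEPS NEEDED FOR CONTRACTION

We begin with upper bounds. Part (a) combines theorem 1 with Paz's bound [9], whose short proof we recall.

THEOREM 3.

(a) *Under (S\*), $J(Q)\le\frac12(3^N-2^{N+1}+1)$.*

(b) *Under (S), $J(Q)\le2^N+N$.*

PROOF. By lemma 1 and theorem 1, it suffices to exclude separations of the stated lengths.

(a) The bound is the number of unordered pairs of disjoint nonempty sets. A separation of this length repeats such a pair. Repeating the intermediate part, with $A$ and $B$ interchanged if necessary, gives separations of every length.

(b) Assume (S$_J$), and suppose that there is a separation of length $n=2^N+N$. If an orbit $X,\varphi(X),\varphi^2(X),\dots$ reaches a fixed point of $\varphi$, it does so within $2^N$ steps, because the preceding sets are distinct.

For $0\le t\le N$, we have $\varphi^{2^N}(A_t)\supseteq A_{t+2^N}\ne\emptyset$. So the orbit of $A_t$ never reaches $\emptyset$, and the same holds for $B_t$. By lemma 1(b),

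$$\varphi^J(A_t)=\varphi^J(B_t)=\{j_t\},\qquad t=0,\dots,N,$$

for certain states $j_t$. By (2.2), $j_{t+1}\in\varphi(\{j_t\})$.

Two of the $j_t$ coincide. Hence there are distinct states $c_1,\dots,c_r$ with $c_{s+1}\in\varphi(\{c_s\})$, where indices are read modulo $r$. If $r\ge2$, then $\varphi^J(\{c_1\})$ and $\varphi^J(\{c_2\})$ contain the distinct states $c_{1+J}$ and $c_{2+J}$, contrary to lemma 1(b). So some state $a$ satisfies $a\in\varphi(\{a\})$.

The set $Y=\Omega\setminus\{a\}$ contains $A_0$ or $B_0$, say $A_0$. Thus $\varphi^J(Y)\neq\emptyset$, and lemma 1(b) gives

$$\varphi^J(Y)=\varphi^J(\{a\})=\{a\}. \tag{4.1}$$

The sets $\varphi^t(\{a\})$ increase with $t$, so $\{a\}$ is a fixed point. It follows that $\varphi^t(Y)=\{a\}$ for $t\ge2^N$. For $2^N\le t\le n$, we therefore have $A_t=\{a\}$ and $B_t\subseteq Y$.

The sets $V_k=B_n\cup\dots\cup B_{n-k}$, $0\le k\le N$, are increasing nonempty subsets of $Y$. So $V_k=V_{k+1}$ for some $k<N$. Then $V_k\subseteq\varphi(V_{k+1})=\varphi(V_k)$, whence $V_k\subseteq\varphi^J(Y)$. This contradicts (4.1). □

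Theorem 2 turns a long separation into a lower bound for the operator $Q$ itself.

THEOREM 4. *For every odd $N\ge7$, there is an $N$-state problem satisfying (S) with*

$$J(Q)=\binom{N}{(N-1)/2}+1\sim 2^N\sqrt{2/(\pi N)}.$$

PROOF. Write $N=2m+1$ and $L=\binom Nm$. List the $m$-element subsets of $\Omega$ as $X_0,\dots,X_{L-1}$, and put $X_L=\{1\}$. Let $H_i$ consist of all $(m+1)$-element sets, together with those $X_t$, $t<L$, for which $i\in X_{t+1}$. Then

$$\varphi(X_t)=X_{t+1}\ \ (t<L),\qquad\varphi(X_L)=\emptyset,\qquad\varphi(X)=\Omega\ \ (|X|>m).$$

Of two disjoint sets, one has at most $m$ elements, and $\varphi^{L+1}$ maps it to $\emptyset$. So $H$, and every problem dominating it, satisfies (S$_{L+1}$).

On the other hand, the pairs $(X_t,\Omega\setminus X_t)$ form a separation of length $L$. All members of $H$ have at least $m\ge3$ elements. By theorem 2(a), some problem dominating $H$ is not $L$-step contracting. □

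This construction uses exponentially many actions. Under (S\*) we obtain a larger lower bound with only linearly many actions per state.

THEOREM 5. *Let $n,m\ge1$ and $\binom{2m}{m}\ge2n$. There is a zero-reward problem with $n+2m+4$ states and fewer than $8n$ actions per state which satisfies (S\*) and has*

$$J(Q)=3^n.$$

*In particular, for every sufficiently large $N$ there is such a problem with $N$ states and $J(Q)\ge3^N/N^2$.*

PROOF. A pair of disjoint sets will encode a number in base 3. We choose the supports so that this number decreases along every separation. We choose the probabilities so that value-iteration can decrease it by exactly one at each step.

*The counter.* Identify $w\in\{0,1,2\}^n$ with the integer $\sum_iw_i3^{i-1}$. An *instruction* is a pair $e=(j,d)$ with $1\le j\le n$ and $d\in\{1,2\}$. For $w>0$, let $e(w)=(j,w_j)$, where $j$ is the least index with $w_j\ne0$. Put $e(0)=(1,1)$. Passing from $w$ to $w-1$ changes the digits with index less than $j$ to 2 and lowers digit $j$ by one.

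As in the von Neumann–Kakutani adding machine, we reverse the digits and put $y(w)=\sum_iw_i3^{n-i}$. For $w>0$, the condition $e(w)=(j,d)$ means that

$$d\,3^{n-j}\le y(w)<(d+1)\,3^{n-j}.$$

On this interval, $y(w-1)-y(w)$ is constant.

The instruction $e(w-1)$ is determined by $e(w)$ unless $e(w)=(1,1)$. In that case $y(w-1)=y(w)-3^{n-1}$, and the value of $e(w-1)$ divides the interval into $2n-1$ subintervals. Thus $\{1,\dots,3^n-1\}$ splits into consecutive intervals $I_1<\dots<I_{4n-2}$ such that

$$e=e(w),\qquad e'=e(w-1),\qquad c=y(w-1)-y(w) \tag{4.2}$$

are constant for $y(w)\in I_r$.

Define the affine functions $\psi_r(y)=\sum_{s=2}^r\big(y-\min I_s+\tfrac12\big)$. For an integer $y\in I_r$, the terms with $s\le r$ are at least $\frac12$ and those with $s>r$ are at most $-\frac12$. Therefore

$$\psi_r(y)\ge\psi_s(y)+\tfrac12\qquad(y\in I_r,\ s\ne r). \tag{4.3}$$

*The problem.* The states are the digit positions $1,\dots,n$, a set $\Gamma$ of $2m$ further states, and $a_1,a_2,b_1,b_2$. Put $W_0=\Gamma$, $W_1=\{a_1,b_1\}$ and $W_2=\{a_2,b_2\}$.

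Assign distinct $m$-element sets $C_e\subset\Gamma$ to the $2n$ instructions. For $e=(j,d)$, let

- $A(e)$ be $\{a_1,a_2\}\cup C_e$, together with $j$ if $d=1$;
- $B(e)$ be $\{b_1,b_2\}\cup(\Gamma\setminus C_e)$, together with $j$ if $d=2$.

No $C_e$ contains another, so $A(e)\cap B(\tilde e)=\emptyset$ implies $e=\tilde e$.

Let $\Lambda$ be a large constant. For each interval $I_r$, with its data $e=(j,d)$, $e'$ and $c$ from (4.2), put

$$\sigma_A=\Lambda\psi_r(y)+(2-d)\,\xi_j,\qquad\sigma_B=\Lambda\psi_r(y)+(d-1)(\xi_j-1),$$

and introduce the following actions.

| state | support | score |
|---|---|---|
| $a_1$ | $A(e)$ | $\sigma_A+1$ |
| $a_2$ | $A(e)$ | $\sigma_A+y+c$ |
| $b_1$ | $B(e)$ | $\sigma_B+1$ |
| $b_2$ | $B(e)$ | $\sigma_B+y+c$ |
| $\gamma\in C_{e'}$ | $A(e)$ | $\sigma_A$ |
| $\gamma\in\Gamma\setminus C_{e'}$ | $B(e)$ | $\sigma_B$ |
| position $i<j$ | $B(e)$ | $\sigma_B+1$ |
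| position $j$, if $d=2$ | $A(e)$ | $\sigma_A$ |
| position $j$, if $d=1$ | $W$ | $\Lambda\psi_r(y)$ |
| position $i>j$, first action | $A(e)\cup\{i\}$ | $\sigma_A+\xi_i/2$ |
| position $i>j$, second action | $B(e)\cup\{i\}$ | $\sigma_B+2\xi_i-1$ |

All scores have the form (3.3). Lemma 4 gives a zero-reward problem with at most $2(4n-2)$ actions per state.

*Upper bound.* Let $(X_t,Y_t)$, $t=0,\dots,L$, be a separation with $L\ge1$. For $t<L$, both $X_t$ and $Y_t$ contain a support. Every support contains $a_1$ or $b_1$, so each of the two sets contains exactly one of these states. In particular, neither contains $W$.

We may assume that $a_1\in X_0$. Every support at $a_1$ contains $a_1$, so induction gives $a_1\in X_t$ and $b_1\in Y_t$ for all $t<L$. Hence an action supported in $X_t$ has a support containing $A(e)$, where $e$ is its instruction. Likewise, an action supported in $Y_t$ has a support containing $B(\tilde e)$, where $\tilde e$ is its instruction. Both kinds occur, and $X_t\cap Y_t=\emptyset$. So for given $t<L$, all these actions have the same instruction $(j,d)$.

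For $0\le t\le L$, let the digit $w_i^t$ be 1 if position $i$ lies in $X_t$, 2 if it lies in $Y_t$, and 0 otherwise. For $t<L$, the table shows that

$$w_j^t=d,\qquad w_j^{t+1}\le d-1,\qquad w_i^{t+1}\in\{0,w_i^t\}\quad(i>j).$$

Therefore $w^{t+1}<w^t$ as integers, and $L\le3^n-1$. By lemma 1 and theorem 1, (S\*) holds and $J(Q)\le3^n$.

*Lower bound.* Let $\xi(w)$ be the normal vector with parameter $y(w)$ whose component at position $i$ is 1 if $w_i=2$ and 0 otherwise. At these finitely many vectors, a score belonging to $I_s$ differs from $\Lambda\psi_s(y)$ by an amount bounded independently of $\Lambda$. By (4.3), we can fix $\Lambda$ so that, whenever $y(w)\in I_r$, only actions belonging to $I_r$ can be maximizers at $\xi(w)$.

For those actions, $\sigma_A=\sigma_B=\Lambda\psi_r(y(w))$. Only the positions $i>j$ have two of them. There the first action wins if $\xi_i=0$, with excess $0$ against $-1$. The second wins if $\xi_i=1$, with excess $1$ against $\frac12$. So all maximizers are unique, and the table shows that the vector of highest scores is

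$$\Lambda\psi_r(y(w))\,\mathbf 1+\xi(w-1).$$

By lemma 4, value-iteration from $\xi(3^n-1)$ runs through $\xi(3^n-2),\dots,\xi(0)$, up to positive factors and additive constants.

Now consider the disjoint sets

$$A_w=\{a_1,a_2\}\cup C_{e(w)}\cup\{i\mid w_i=1\},$$

$$B_w=\{b_1,b_2\}\cup(\Gamma\setminus C_{e(w)})\cup\{i\mid w_i=2\}.$$

For $w>0$, we have $A(e(w))\subseteq A_w$ and $B(e(w))\subseteq B_w$. By the table, the policy selected at $\xi(w)$ leads from $A_{w-1}$ into $A_w$, and from $B_{w-1}$ into $B_w$. Hence rows $a_1$ and $b_1$ of the product of all $3^n-1$ matrices have disjoint supports. Lemma 2(b) gives $J(Q)\ge3^n$.

*The choice of $n$ and $m$.* Given a large $N$, let $m$ be least with $\binom{2m}m\ge2N$, and put $n=N-2m-4$. Then

$$4^{m-1}\le(2m-1)\binom{2m-2}{m-1}<2N(2m-1),$$

so $4^m=O(N\log N)$. Hence $9^m=O\big((N\log N)^{\log_23}\big)=o(N^2)$, and $3^n=3^N/(81\cdot9^m)\ge3^N/N^2$ for large $N$. □

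REMARK 2. For large $N$, the problems of theorem 5 violate (S$_J$) for every $J$, by theorem 3(b). Their patterns are 3-colourable, as is seen by adding the digit positions to $W_0$. They are therefore also 2-colourable, and all their members have at least three elements. So (S\*) is strictly weaker than (S) in each of the classes of theorem 2.

REMARK 3. We have not determined the exact criterion for patterns with members of one or two elements that are not 2-colourable, when no states may be added. Factors of order $\sqrt N$ under (S), and at most $N^2$ under (S\*), also remain between our upper and lower bounds.
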